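# Beyond Functional Form: Causal Discovery in Two-Level Models with Hidden Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that recover more than a Markov equivalence class in the presence of hidden variables usually require linear, additive or location-scale mechanisms. We drop all such forms. We assume only that hidden variables reach each observed variable through one scalar effective noise, in which the mechanism is increasing. For arid mixed graphs, a class that contains all ancestral ADMGs, we determine exactly what is then identifiable. Two graphs have the same model if and only if they are linked by two kinds of moves, and an open dense set of distributions determines the graph up to these moves. In particular, every configuration $a\to m\leftrightarrow t$ with $a$ and $t$ unconfounded is identified, together with all parents of $m$ and its mechanism. The three-variable front-door graph, which implies no conditional independence, is identified completely. We also give a sound and complete search, and show that location-scale mechanisms generically remove the remaining ambiguity.

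## 1 Introduction

Conditional independence tests recover a causal graph with hidden variables only up to Markov equivalence [2]. Nested Markov constraints [3] refine this class but leave basic questions open. For example, the front-door graph on three variables places no constraint on the observed distribution [4].

Functional causal models go further by restricting the mechanisms [5, 6]. With hidden variables, there are results for linear non-Gaussian models [7], for additive models [8–10], and for nonlinear models with correlated Gaussian errors [11]; see [12] for a survey. Khan, Shimizu and Pham [1] recently treated the location-scale model

$$x_i=f_i(x_{\mathrm{pa}(i)})+g_i(x_{\mathrm{pa}(i)})\,\eta_i, \tag{1}$$

where the *effective noise* $\eta_i$ absorbs all hidden parents of $x_i$. Their identifiability theorem for bow-free graphs rests on residual faithfulness. This postulates that any two regression residuals that depend on a common exogenous noise are dependent.

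Equation (1) combines two assumptions. One is the location-scale form. The other is the *two-level* structure, in which hidden variables act only through the scalar $\eta_i$. Without hidden variables the second assumption is empty, because every conditional density comes from an increasing function of an independent noise [13]. It is therefore natural to attribute identifiability to the first, and to extend the theory one functional class at a time.

We show that the two-level structure already identifies much of the graph, and we determine exactly how much. The reason is that the noises of a confounded pair must have the same copula however their observed parents are set. This is an equality constraint on the observed distribution. Our contributions are:

- **Residual characterization.** Membership in the model is decided by explicit residuals (Lemma 1). The faithfulness condition that we need is proved to hold on an open dense set (Proposition 2).
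- **Equivalence.** We characterize model equivalence of arid graphs, both by invariants and by two moves (Theorem 3). This is the main result.
- **Identifiability.** With no functional form, the graph is generically identifiable up to these moves and no further (Theorem 4). Under (1) it is generically identifiable outright (Theorem 5).
- **Search.** The sparsest graphs that fit are exactly those equivalent to the true one (Theorem 7).

Monotonicity in a scalar noise is known as rank invariance. It has been used to identify effects and counterfactuals when the graph is *given* [14–16]. Our residuals use the identification formula of Tian and Pearl [17]. Descriptions of Markov equivalence by moves are due to Chickering [18] and to Zhang and Spirtes [19]. For linear Gaussian bow-free graphs, [20] gives separate necessary and sufficient conditions for equivalence. To our knowledge, graph identifiability in the model below has not been characterized before.

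## 2 Preliminaries

### 2.1 Identifiability and oracles

Let each graph $G$ in a class have a model $\mathcal M(G)$, which is a set of observed distributions. A graph function $T$ is *generically identifiable* if there are subsets $\mathcal M^*(G)\subseteq\mathcal M(G)$, relatively open and dense in total variation, such that
$$\mathcal M^*(G)\cap\mathcal M^*(G')\ne\varnothing\implies T(G)=T(G').$$
As in [1], we argue through an oracle. Ours reports whether $P\in\mathcal M(G')$.

**Definition 2.1 (Faithfulness).** A distribution $P\in\mathcal M(G)$ is *faithful* to $G$ if, for every $G'$ in the class, $P\in\mathcal M(G')$ implies $\mathcal M(G)\subseteq\mathcal M(G')$.

### 2.2 Acyclic directed mixed graphs

An acyclic directed mixed graph (ADMG) on $V=\{1,\dots,d\}$ has directed and bidirected edges and no directed cycle. Vertices joined by a bidirected edge are *siblings*. We write $\mathrm{pa}(i)$ and $\mathrm{sib}(i)$ for parents and siblings, and $\mathrm{An}(i)$ for the ancestors of $i$, including $i$. We put
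$$\mathrm{fa}(i)=\mathrm{pa}(i)\cup\{i\},\qquad N[A]=A\cup\mathrm{sib}(A).$$
The subgraph induced on $U$ is $G_U$. Primed symbols refer to $G'$.

A set is *connected* if the bidirected edges inside it connect it. Sets $A,B$ are *separated* if $N[A]\cap B=\varnothing$. A set is *ancestral* if it contains the parents of its members. It is a *module* if each outside vertex is a sibling of all of its members or of none.

**Definition 2.2 (Arid graph [21]).** A *C-tree* is a connected set $C$ with $|C|\ge2$ in which exactly one vertex, its sink, has no child in $C$. An ADMG is *arid* if it has no C-tree.

Ancestral ADMGs are arid. Arid graphs are bow-free, since a bow is a C-tree of size two. **All graphs below are arid unless stated otherwise.**

### 2.3 Rigid vertices and moves

**Definition 2.3 (Interaction sets).** A *family set* with head $i$ is a set $S$ with $i\in S\subseteq\mathrm{fa}(i)$ and $|S|\ge2$. The collection $\mathcal S(G)$ consists of the family sets and the connected sets of size at least two.

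In a bow-free graph no set is of both types. The pairs in $\mathcal S(G)$ form the skeleton. These sets play the role of the parametrizing sets of [22].

**Definition 2.4 (Rigid vertex).** A vertex $m$ is *free* if
$$N[\mathrm{An}(m)]\subseteq N[\{m,t\}]\quad\text{for every }t\in\mathrm{sib}(m).$$
Otherwise it is *rigid*. A *mixed collider* is a triple $a\to m\leftrightarrow t$ in which $a$ and $t$ are not siblings. A directed edge between $a$ and $t$ is allowed.

The middle vertex of a mixed collider is rigid. A vertex with no parents, or with no siblings, is free.

**Definition 2.5 (Moves).**

- *Reversal.* Suppose $\mathrm{pa}(i)=\mathrm{pa}(j)\cup\{j\}$, $\mathrm{sib}(i)=\mathrm{sib}(j)$, and $i$ is free. Replace $j\to i$ by $i\to j$.
- *Flip.* Let $S$ be an ancestral module with $|S|\ge2$, and let $m\in S$. If $v\to m$ for all $v\in S\setminus\{m\}$, replace all these edges by $v\leftrightarrow m$. The inverse operation is also a flip.

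## 3 The Causal Model

The *two-level model* $\mathcal M(G)$ is the set of distributions generated by

$$x_i=F_i(x_{\mathrm{pa}(i)},\eta_i),\qquad i\in V, \tag{2}$$

under the following assumptions. Positivity of densities and identities between them are meant almost everywhere.

**Assumption 1 (Scalar effective noise).** Each $F_i$ is measurable. The map $F_i(x_{\mathrm{pa}(i)},\cdot)$ is an increasing bijection of $\mathbb R$, and its inverse is locally absolutely continuous with positive derivative.

**Assumption 2 (Markov noise).** The vector $\eta$ has a positive density, and $\eta_A\perp\!\!\!\perp\eta_B$ whenever $A$ and $B$ are separated.

Assumption 2 is the usual Markov property for bidirected graphs [23], applied to the noise as in [24, 25]. It holds if each $\eta_i$ is a function of a set of independent sources and non-siblings use disjoint sets. We call such noise *latent*. The effective noises of [1] are latent, with bidirected edges marking unobserved backdoor and causal paths. So (1), with $g_i>0$ and a positive noise density, is a special case of (2).

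Identify $\mathbb R$ with $(0,1)$ through the Cauchy distribution function $\Psi$, and transform each $\eta_i$ to be uniform. The model then consists of the densities

$$p(x)=c\big(H_1,\dots,H_d\big)\prod_i h_i(x_i\mid x_{\mathrm{pa}(i)}),\qquad H_i=\int_0^{x_i}h_i(v\mid x_{\mathrm{pa}(i)})\,dv. \tag{3}$$

Here $c$ is any positive Markov copula density, and each *kernel* $h_i$ is any positive conditional density. If the hidden variables are not affected by observed ones, $h_i$ is the density of $x_i$ under $\mathrm{do}(x_{\mathrm{pa}(i)})$. It is unrestricted.

## 4 Identifiability results

Fix $G$, a topological order, a vertex $i$, and any positive density $p$. Start from $S=V$ and $q=p$, and repeat the following until $S=\{i\}$.

- **(R1)** If some $j\in S\setminus\{i\}$ has no child in $S$, take the last such $j$, integrate $q$ over $x_j$, and delete $j$.
- **(R2)** Otherwise, replace $S$ by the connected component $D$ of $i$ in $S$, and replace $q$ by $\prod_{j\in D}q_{\le j}/q_{<j}$. Here $q_{\le j}$ is the integral of $q$ over the variables of the old $S$ after $j$, and $q_{<j}=\int q_{\le j}\,dx_j$.

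Step (R2) shrinks $S$, since otherwise $S$ would be a C-tree. Call the output $\hat h_i(x)$. Its integral over $x_i$ from $0$ is the *residual* $\hat H_i(x)$.

**Lemma 1.** *We have $P\in\mathcal M(G)$ if and only if each $\hat H_i$ depends only on $x_{\mathrm{fa}(i)}$ and the vector $(\hat H_i(x))_{i\in V}$ is Markov under $P$. In that case $\hat h_i=h_i$, so the parameters in (3) are unique.*

Aridity is necessary for this uniqueness. Every non-arid graph carries two linear Gaussian models with different coefficients and the same distribution [26].

**Proposition 2.** *The faithful distributions are open and dense in $\mathcal M(G)$ in total variation. The same holds within the submodel with latent noise. It also holds in the $C^\infty$ topology within the submodel of densities that are smooth and positive on the closed cube.*

Our main result is the following.

**Theorem 3.** *For arid graphs $G$ and $G'$ on $V$, the following are equivalent.*

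*(a) $\mathcal M(G)=\mathcal M(G')$.*

*(b) The graphs have the same interaction sets, mixed colliders and rigid vertices, and each rigid vertex has the same parents in both.*

*(c) A sequence of reversals and flips transforms $G$ into $G'$.*

*Proof sketch.* Each move re-expresses noises in a way that keeps them Markov, so (c) implies (a). For (a) ⇒ (b), the interaction sets are read from the tangent space at independence. A vertex is free exactly when a certain non-monotone relabelling of its values preserves the models of all induced subgraphs. The parents of a rigid vertex are detected by distributions in which a copula varies with a parent. For (b) ⇒ (c), flips remove all sets that are connected in one graph and family sets in the other, and reversals finish. Full proofs are in Appendices A.3–A.6. ∎

**Theorem 4.** *A distribution faithful to $G$ determines $G$ up to reversals and flips. In particular it determines the skeleton, all mixed colliders, all rigid vertices, and the parents and kernel of each rigid vertex. A graph function is generically identifiable if and only if it is invariant under both moves.*

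**Example 1 (Front door).** No move applies to the graph $1\to2\to3$, $1\leftrightarrow3$. So both causal directions, the confounding and all three kernels are identified. Write $F$ for observed conditional distribution functions. The constraint responsible is
$$\Big(x_1,\ \int F(x_3\mid x_1',x_2)\,p(x_1')\,dx_1'\Big)\ \perp\!\!\!\perp\ F(x_2\mid x_1).$$

**Example 2 (Complete graphs).** There are 25 complete bow-free ADMGs on three vertices. All are arid, and none implies a Markov or nested Markov constraint. Under (2) they fall into ten classes. Each of the six front-door graphs is alone in its class. So is each of the three graphs of the form $2\leftarrow1\to3$, $2\leftrightarrow3$, whose constraint is the constant conditional copula of [27]. The other sixteen are equivalent.

**Example 3 (Colliders).** The graphs $1\to2\leftarrow3$, $1\leftrightarrow2\leftrightarrow3$ and $1\to2\leftrightarrow3$ are Markov equivalent. The first two differ by a flip. The third is identified.

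A functional form is thus needed only to decide the moves, and the location-scale form does decide them. Let $\mathcal M_{\rm LS}(G)$ be the submodel with mechanisms (1).

**Theorem 5.** *In the models $\mathcal M_{\rm LS}(G)$, the whole arid graph is generically identifiable.*

## 5 Search method

The search relies on the following order property.

**Proposition 6.** *If $\mathcal M(G)\subseteq\mathcal M(G')$, then $\mathcal S(G)\subseteq\mathcal S(G')$. If also $\mathcal S(G)=\mathcal S(G')$, the two models are equal.*

Let $\bar H_i$ be the Lebesgue average of $\hat H_i$ over the coordinates outside $\mathrm{fa}(i)$. Define
$$D_G(p)=\sum_i\int(\hat H_i-\bar H_i)^2dx+\sup\big|\mathrm{Cov}_p\big(\varphi(\hat H_A),\psi(\hat H_B)\big)\big|.$$
The supremum is over separated $A,B$ and over 1-Lipschitz functions $\varphi,\psi$ bounded by 1.

**Algorithm 1.** The input is a positive density estimate $\hat p$ and a threshold $\tau$.

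1. Keep the arid graphs $G'$ with $D_{G'}(\hat p)\le\tau$.
2. Return those among them that minimize $|\mathcal S(G')|$.

**Theorem 7.** *Let $P$ be faithful to $G$. With $\hat p=p$ and $\tau=0$, Algorithm 1 returns exactly the graphs equivalent to $G$. The same holds with probability tending to one if $\tau_n\to0$ and $\|\hat p_n/p-1\|_\infty/\tau_n\to0$ in probability.*

Only the true model has to be faithful here. If $p$ is Lipschitz and bounded away from zero on the cube, a histogram estimate and $\tau_n=1/\log n$ suffice.

## 6 Conclusion

Absorbing hidden variables into a scalar noise is itself an identifying assumption. On arid graphs it determines the structure up to two explicit moves, with arbitrary kernels and without residual faithfulness.

The results do not cover graphs with bows, or the non-arid bow-free graphs that [1] includes. On those graphs the distribution does not always determine the kernels, and the classification remains open. Algorithm 1 is an exhaustive search. We make no claim about its efficiency and report no experiments.

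## A Theoretical proofs

### A.1 Proof of Lemma 1 and two consequences

A *system* for $G$ is a family of positive functions $(q_S)_{S\subseteq V}$ such that $q_\varnothing=1$, each $q_S$ depends only on $x_{S\cup\mathrm{pa}(S)}$, and:

- **(S1)** $q_{A\cup B}=q_Aq_B$ whenever $A,B$ are separated;
- **(S2)** $\int q_S\,dx_j=q_{S\setminus\{j\}}$ whenever $j\in S$ has no child in $S$.

If $p=q_V$, the recursion maintains $q=q_S$. For (R1) this is (S2). For (R2), property (S2) gives $q_{\le j}=q_{S_{\le j}}$. Then (S1) gives $q_{\le j}/q_{<j}=q_{D_{\le j}}/q_{D_{<j}}$ for $j\in D$, and the product telescopes. Hence

$$p=q_V\implies\hat h_i=q_{\{i\}}. \tag{4}$$

For $p$ as in (3), let $c_S$ be the margin of $c$ on $S$. The functions $q_S=c_S(H_S)\prod_{i\in S}h_i$ form a system, so $\hat h_i=h_i$ and both conditions of Lemma 1 hold.

Conversely, for any positive density $p$, each intermediate $q$ is a positive probability density in $x_S$ given the other variables. If the two conditions hold, $x\mapsto\hat H(x)$ is a triangular bijection whose image is Markov and has a positive density. Its inverse is a representation (2). ∎

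**Lemma 8 (Restriction).** *If $\mathcal M(G)=\mathcal M(G')$, then $\mathcal M(G_U)=\mathcal M(G'_U)$ for every $U\subseteq V$.*

*Proof.* Extend $P_U\in\mathcal M(G_U)$ by independent uniform variables. The result lies in $\mathcal M(G)=\mathcal M(G')$. No function in the recursion for $G'$ depends on $x_{V\setminus U}$. So the $G'$-representation restricts to a $G'_U$-representation of $P_U$. The other inclusion is symmetric. ∎

Call a curve of densities $p_\lambda$ on an open interval *regular* if, near each $\lambda_0$, it extends holomorphically in $\lambda$ with $|p_\lambda/p_{\lambda_0}-1|\le C|\lambda-\lambda_0|$ uniformly in $x$.

**Lemma 9 (Constraints).** *Among positive densities, $\mathcal M(G)$ is the common zero set of functionals $\Lambda$ that are $L^1$-continuous and analytic along regular curves. Each satisfies $|\Lambda(\tilde p)-\Lambda(p)|=O(\|\tilde p/p-1\|_\infty)$ as this norm tends to zero.*

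*Proof.* Take the integrals $\int(\hat H_i-\bar H_i)^2dx$ and the covariances under $p$ of monomials in $\hat H_A$ and $\hat H_B$, for separated $A,B$. Moments determine the laws of bounded variables, so Lemma 1 identifies the zero set.

Each intermediate $q$ is a probability density on the cube. Step (R1) is $L^1$-continuous. Step (R2) turns $L^1$ convergence into convergence in measure, hence into $L^1$ convergence by Scheffé's lemma. Since $0\le\hat H_i\le1$, the functionals are continuous.

Products, quotients and integration preserve holomorphy. They also preserve a small uniform relative error, up to a constant factor. The last two assertions follow, using dominated convergence. ∎

### A.2 Proof of Proposition 2

The interpolation argument is in the spirit of [28]. We need four facts.

*Continuity.* The map $(h,c)\mapsto p$ is $L^1$-continuous. For fixed $h$, a change of variables shows that it is an isometry in $c$. For fixed continuous $c$, it is continuous in $h$ by Scheffé's lemma. Approximating $c$ by continuous densities gives joint continuity.

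*Polynomial parameters are dense.* Let $b_{n,k}$ be the Bernstein polynomials. Apply the symmetric Markov kernel $(n+1)\sum_kb_{n,k}(u)b_{n,k}(v)$ to every argument of $c$ and of each $h_i$. The results are polynomials, positive on the closed cube, and they converge in $L^1$ [29]. Kernels stay normalized. The coordinates are smoothed independently, so $c$ stays a Markov copula. We call such parameters *polynomial*.

*Expansion.* A bounded copula density has a unique expansion

$$c=\sum_{\mathcal C}\prod_{C\in\mathcal C}\kappa_C(\eta_C). \tag{5}$$

Here $\mathcal C$ runs over collections of disjoint sets of size at least two, and each $\kappa_C$ integrates to zero in each argument. Indeed, the Hoeffding (ANOVA) component of $c$ on a set is the sum of these products over its partitions, which determines the $\kappa_C$ recursively.

The margin $c_A$ keeps the collections inside $A$. By uniqueness, $c$ is therefore Markov if and only if $\kappa_C=0$ for every disconnected $C$.

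Let $c^{(s)}$ be the law obtained by keeping each coordinate with probability $s$ and otherwise replacing it by an independent uniform variable. Its terms in (5) are $s^{|C|}\kappa_C$.

*Latent realization.* If $c$ is polynomial and Markov, then $c^{(s)}$ is latent for small $s$ (compare [30]). Write each $\kappa_C$ as a finite sum of products $\prod_{i\in C}e_{\ell,i}(\eta_i)$ of mean-zero polynomials, with one label $\ell$ per product. For each label, put independent uniform signs on the edges of a bidirected spanning tree of its set $C_\ell$. Let $\omega_{\ell,i}$ be the product of these signs over the edges at $i$. Given the signs, draw the $\eta_i$ independently from the densities
$$1+s\sum_{\ell:\,i\in C_\ell}\omega_{\ell,i}\,e_{\ell,i}.$$
The product of the $\omega_{\ell,i}$ over $C_\ell$ is 1. Over a nonempty proper subset it has mean zero. Expanding the joint density gives $c^{(s)}$.

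*Proof of the proposition.* There are finitely many graphs. So it suffices to fix $G'$ with $\mathcal M(G)\not\subseteq\mathcal M(G')$ and show that $\mathcal M(G)\setminus\mathcal M(G')$ is open and dense in each of the three senses. It is open by Lemma 9.

Some constraint $\Lambda$ of $G'$ is nonzero at a polynomial $G$-parameter $(h^1,c^1)$. The curve with parameters $(h^1,(c^1)^{(s)})$ is regular for $0<s<1$ and continuous at $s=1$. So $\Lambda$ is nonzero at arbitrarily small $s$, and we may assume that $c^1$ is also latent.

Let $(h^0,c^0)$ be any parameter, and put $h^\lambda=(1-\lambda)h^0+\lambda h^1$. The curve $(h^\lambda,c^1)$ is regular on $(0,1)$, because $c^1$ is a positive polynomial and $|H^\lambda_i-H_i^{\lambda_0}|\le|\lambda-\lambda_0|$. By continuity at 1 and analyticity, $\Lambda\neq0$ at arbitrarily small $\lambda$. Fix such a $\lambda$.

Draw independent vectors from $c^0$ and $c^1$. Independently for each coordinate, use the second vector with probability $s$. The resulting density
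$$c_{[s]}=\sum_{A\subseteq V}s^{|A|}(1-s)^{d-|A|}c^1_A\,c^0_{V\setminus A} \tag{6}$$
is Markov, and it is latent if $c^0$ is. The curve $(h^\lambda,c_{[s]})$ is regular in $s\in(0,1)$, so $\Lambda\neq0$ at arbitrarily small $s$.

As $\lambda,s\to0$, these distributions converge to the given one. If the given density is smooth and positive on the closed cube, Lemma 1 shows that $(h^0,c^0)$ is too, and the convergence is in $C^\infty$. ∎

### A.3 Proof of Proposition 6

We expand at independence, as Evans [30] does for discrete models. A *smooth curve* is a family of positive densities $p_\lambda(x)$ that is smooth on $[0,\delta]\times[0,1]^d$ and has $p_0\equiv1$. Let $L(G)$ be the space of smooth functions with integral zero whose Hoeffding components on sets of size at least two vanish outside $\mathcal S(G)$. Let $r\ge1$.

**(i)** *If two smooth curves in $\mathcal M(G)$ differ by $\lambda^ru+O(\lambda^{r+1})$, then $u\in L(G)$.*

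By Lemma 1 and (3), the parameters arise from the density by integration, arithmetic, composition and inversion of $H$. So they are smooth in $(\lambda,x)$, they equal 1 at $\lambda=0$, and they agree for the two curves up to order $r-1$. Let $\dot h_i$ and $\dot\kappa_C$ be the $\lambda^r$-coefficients of their differences. Since $\nabla c$, $h_i-1$ and $\kappa_C$ are all $O(\lambda)$, equations (3) and (5) give
$$u=\sum_i\dot h_i+\sum_{C\text{ connected}}\dot\kappa_C.$$
Each $\dot h_i$ depends only on $x_{\mathrm{fa}(i)}$ and integrates to zero in $x_i$. Thus $u\in L(G)$.

**(ii)** *For any $u\in L(G)$, a smooth curve in $\mathcal M(G)$ can be changed by $\lambda^ru+O(\lambda^{r+1})$ within $\mathcal M(G)$.*

Add $\lambda^r$ times each component of $u$ to the corresponding $h_i$ or $\kappa_C$, and shrink $\delta$.

Now suppose $\mathcal M(G)\subseteq\mathcal M(G')$. Apply (ii) for $G$ to the constant curve, and then (i) for $G'$. This gives $L(G)\subseteq L(G')$, so $\mathcal S(G)\subseteq\mathcal S(G')$.

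Suppose equality holds, and take a polynomial $G'$-parameter $(h,c)$. The parameters $(1+\lambda(h-1),c^{(\lambda)})$ give a smooth curve $p'_\lambda\in\mathcal M(G')$. It is polynomial in $(\lambda,x)$ and positive for $\lambda\in[0,1]$, so it is regular on a neighbourhood of $[0,1]$.

For every $r$ there is a smooth curve $p_\lambda\in\mathcal M(G)$ with $p'_\lambda-p_\lambda=O(\lambda^r)$. For $r=1$ take the constant curve. For the induction step, both curves lie in $\mathcal M(G')$. By (i), the $\lambda^r$-coefficient of their difference lies in $L(G')=L(G)$, and (ii) removes it.

By Lemma 9, each constraint $\Lambda$ of $G$ satisfies $\Lambda(p'_\lambda)=O(\lambda^r)$ for all $r$. Being analytic, it vanishes identically, so $p'_1\in\mathcal M(G)$. Polynomial parameters are dense and $\mathcal M(G)$ is closed among positive densities. Hence $\mathcal M(G')\subseteq\mathcal M(G)$. ∎

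### A.4 Proof of Theorem 3: (c) implies (a)

**Lemma 10.** *In a bow-free graph, let $m$ be free and $t\in\mathrm{sib}(m)$. Every proper ancestor of $m$ is a sibling of $t$ and not of $m$.*

*Proof.* Suppose a directed path to $m$ contains a sibling of $m$, and let $t^*$ be the last one. By bow-freeness, its successor lies outside $N[\{m,t^*\}]$. This contradicts freeness. So the proper ancestors lie in $N[\{m,t\}]\setminus N[m]\subseteq\mathrm{sib}(t)$. ∎

**Lemma 11.** *Let $\eta$ be Markov with uniform margins. Let $m$ be free, put $T=\mathrm{sib}(m)$, and let $K\subseteq\mathrm{An}(m)$ satisfy $\mathrm{sib}(k)=T$ for all $k\in K$. Replace $\eta_K$ by a function of $\eta_{\mathrm{An}(m)}$ that preserves the uniform law on $(0,1)^K$ for each fixed $\eta_{\mathrm{An}(m)\setminus K}$. The new vector is Markov.*

*Proof.* By Lemma 10, $T\cap\mathrm{An}(m)=\varnothing$. The vector $\eta_K$ is uniform and independent of $\eta_{V\setminus(K\cup T)}$. So the laws on $V\setminus T$ and on $V\setminus K$ are both unchanged.

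It remains to treat separated sets $A,B$ whose union contains some $t\in T$ and some $k\in K$. These two are siblings, so they lie on the same side, say $A$. Then
$$N[\mathrm{An}(m)]\subseteq N[\{m,t\}]=N[\{k,t\}]\subseteq N[A].$$
Hence $A\cup\mathrm{An}(m)$ is separated from $B$. The new $\eta_A$ is a function of the old $\eta_{A\cup\mathrm{An}(m)}$, and $\eta_B$ is unchanged. ∎

*Reversals preserve the model.* Given $x_{\mathrm{pa}(j)}$, factor the density $h_jh_i$ in the opposite order. The two new conditional distribution functions are noises to which Lemma 11 applies, with $K=\{i,j\}$. This gives one inclusion. The new graph is acyclic [18], and $j$ is free in it. So the inverse is also a reversal, which gives the other inclusion.

*Flips preserve the model.* For a module $S$, the noise is Markov if and only if both of the following hold:

1. $\eta_S$ is Markov in $G_S$.
2. $\eta_A\perp\!\!\!\perp\eta_B$ for all separated $A,B$ with $S\subseteq A$ or $S\cap(A\cup B)=\varnothing$.

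To see sufficiency, take separated sets $A,B$. If $S$ meets only $A$, we can enlarge $A$ by $S$. If $S$ meets both, it is separated from $(A\cup B)\setminus S$, and the two conditions make the four resulting blocks independent.

If $S$ is also ancestral, $\eta_S$ and $x_S$ generate the same $\sigma$-algebra. So condition 2 does not depend on how the margin $P_S$ is represented. Both before and after a flip, $\mathcal M(G_S)$ consists of all positive densities whose margin on $S\setminus\{m\}$ lies in $\mathcal M(G_{S\setminus\{m\}})$. For directed edges, take $h_m$ to be the conditional density of $x_m$ given the rest of $S$. For bidirected edges, take its marginal density. Thus the model is preserved, and only $h_m$ changes.

*Moves preserve aridity.* Let $C$ be a C-tree of the new graph. It must contain a changed edge. We find another C-tree that contains none, which is a contradiction.

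After a reversal, the sink of $C$ is not $i$. It is not $j$ either, by Lemma 10. Every parent or sibling of $i$ is one of $j$. So $C\setminus\{i\}$ is a C-tree.

After a flip, $m$ has no child in $S$. If $C\subseteq S$, then $m$ is the sink and has both a parent and a sibling in $S$, which is impossible. So $C\not\subseteq S$, and the sink lies outside the ancestral set $S$. Since $S$ is an ancestral module, $(C\setminus S)\cup\{m\}$ is a C-tree. ∎

### A.5 Proof of Theorem 3: (a) implies (b)

Assume (a). Proposition 6 gives $\mathcal S(G)=\mathcal S(G')$, so the skeletons agree. We use Lemma 8 throughout, and work on the real line.

**Witnesses.** A vertex $m$ is rigid if and only if it has a *witness*. This consists of a sibling $t$, a path $y_0\to\dots\to y_k\to m$, and a vertex $w\in N[y_0]\setminus N[\{m,t\}]$. Let $U$ be minimal such that $m$ is rigid in $G_U$, and choose a witness in $G_U$ with a shortest path. Its vertices exhaust $U$.

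No $y_l$ is a sibling of $m$, since the last such vertex would give a shorter witness, as in Lemma 10. For the same reason, no $y_l$ with $l<k$ is a parent of $m$, and $w\neq y_l$ for $l\ge1$. If $w\ne y_0$, then $w\to m$ would give a witness on three vertices, against minimality.

Hence in $G_U$ the vertex $m$ has exactly one parent $y=y_k$ and exactly one sibling $t$. Its only possible child is $w$, in which case $m\to w\leftrightarrow y_0$ is a mixed collider.

**A test.** Put $U_0=U\setminus\{m,t\}$. Let $P_0\in\mathcal M(G_{U_0})$ be centred Gaussian, with $x_w$ and $x_{y_0}$ positively correlated and with independent standard normal increments along the path. Let $\beta=\operatorname{sign}(x_y)$. Then $\pi(x_w)=P_0(\beta=+\mid x_w)$ is not constant.

**Lemma 12.** *Let $J=\{m,t\}$, or $J=\{m,t,a\}$ with $a\notin U$. Let $K_+,K_-$ be positive densities of $x_J$. Suppose $K_\beta=q_J$ for a system $(q_S)_{S\subseteq J}$, with parents taken in $G_{U_0\cup J}$, whose terms $q_{\{m\}},q_{\{t\}}$ are margins of $K_\beta$. If $(x_m,x_t)$ has different copulas under $K_+$ and $K_-$, then $P_0K_\beta\notin\mathcal M(G_{U_0\cup J})$.*

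*Proof.* Take the system of $P_0$ given by its construction. The products $q_{S\cap U_0}\,q_{S\cap J}$ form a system for $P_0K_\beta$. By (4), $\hat H_w$ is a strictly increasing function of $x_w$, and $\hat H_m,\hat H_t$ are the marginal distribution functions under $K_\beta$. Given $x_w$, the pair $(\hat H_m,\hat H_t)$ therefore follows the mixture of the two copulas with weight $\pi(x_w)$. So it is not independent of $\hat H_w$. But $\{m,t\}$ and $\{w\}$ are separated, and Lemma 1 applies. ∎

If $J=\{m,t\}$ and $x_t$ has the same law under $K_+$ and $K_-$, the margins of $K_\beta$ form a suitable system. Below, $(\xi,x_t)$ is a standard normal pair with correlation $1/2$, and $b_+=1$, $b_-=2$.

**Step 1: $G_A$ and $G'_A$ have the same rigid vertices for every $A\subseteq V$.** Let $\sigma(x)=x$ for $x\ge0$ and $\sigma(x)=1/x$ for $x<0$. This involution preserves null sets.

If $m$ is free in a graph, then $x_m\mapsto\sigma(x_m)$ preserves its model. Push $h_m$ forward by $\sigma$, compose the children's kernels with $\sigma$, and apply Lemma 11 with $K=\{m\}$. A free vertex also stays free in induced subgraphs.

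If $m$ is rigid, take $U$ as above and set $x_m=\xi+\beta\mu$. This distribution lies in $\mathcal M(G_U)$. As $\mu\to\infty$, Kendall's tau of $(\sigma(x_m),x_t)$ tends to a positive limit for $\beta=+$ and to its negative for $\beta=-$. By Lemma 12, for large $\mu$ the transformed distribution leaves $\mathcal M(G_U)$.

So the models of the induced subgraphs determine rigidity.

**Step 2: the mixed colliders agree.** Let $y\to m\leftrightarrow t$ be a mixed collider of $G$. By Step 1 applied to $U=\{y,m,t\}$, either this triple or $t\to m\leftrightarrow y$ is a mixed collider of $G'$. In the second case, let $x_y,x_t,\zeta$ be independent standard normal and put $x_m=x_t+b_\beta\zeta$. This law lies in $\mathcal M(G'_U)$, with $\eta_m=b_\beta\zeta$. Its two Gaussian copulas differ, so Lemma 12 excludes it from $\mathcal M(G_U)$. This is a contradiction.

**Step 3: for minimal $U$, we have $y\to m\leftrightarrow t$ in $G'$ too.** By Step 1, $U$ is minimal in both graphs. By Step 2 we may assume $|U|\ge4$, and then $y\leftrightarrow t$ in $G$ by minimality. Step 2 also shows that $m$ has the same children in $G_U$ and $G'_U$. So the only alternative is $t\to m\leftrightarrow y$ in $G'$. Suppose this holds.

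Assume first that $k\ge1$. Put $v=y_{k-1}$, which is not adjacent to $m$.

- If $v\leftrightarrow t$ in $G$, then $\{v,t,m\}\in\mathcal S(G)$. In $G'$ this set is neither connected nor a family set.
- Otherwise $v\to y\leftrightarrow t$ is a mixed collider, so $v\to y$ in $G'$. Then $v\to y\leftrightarrow m$ is a mixed collider of $G'$ but not of $G$.

So $k=0$, and by symmetry the same holds for the witness in $G'$. Thus $U=\{w,y,t,m\}$. The bidirected edges form the path $w,y,t,m$ in $G_U$ and the path $w,t,y,m$ in $G'_U$. In $G'$, either of $w\to y$ and $m\to w$ would create a mixed collider absent from $G$. So the directed edges of $G'_U$ are $t\to m$ and $y\to w$.

Take the centred Gaussian law with unit variances, correlation $\rho=1/3$ on the pairs $wy$, $yt$, $tm$, and zero correlation otherwise. It lies in $\mathcal M(G_U)$. Its noises in $G'_U$ at $m$ and $w$ would be increasing functions of $x_m-\rho x_t$ and $x_w-\rho x_y$. These would have to be independent, but their covariance is $\rho^3$. This is a contradiction.

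**Step 4: rigid vertices have the same parents.** Suppose $m$ is rigid and $a\in\mathrm{pa}(m)\setminus\mathrm{pa}'(m)$. Take a minimal $U$ and a shortest witness in $G'_U$. By Step 3, $a\notin U$ and $y\to m\leftrightarrow t$ in both graphs. Build $P_0$ from this witness, so that $P_0\in\mathcal M(G'_{U_0})=\mathcal M(G_{U_0})$.

Let $x_a$ be an independent standard normal variable, and put $x_m=\xi+b_\beta x_a$. The resulting law $P_0K_\beta$ lies in $\mathcal M(G_{U\cup\{a\}})$. The correlation of the Gaussian pair $(x_m,x_t)$ depends on $\beta$. So Lemma 12, applied to $G'$, gives a contradiction once we exhibit a system on $J=\{m,t,a\}$.

If $a\leftrightarrow m$ in $G'$, use the margins of $K_\beta$. Condition (S1) holds because $x_a\perp\!\!\!\perp x_t$.

Otherwise $m\to a$ in $G'$. Since $\{a,y,m\}\in\mathcal S(G)$, we have $y\to a$ in $G'$. By Step 2, $a\leftrightarrow t$ in $G$, so $\{a,m,t\}\in\mathcal S(G)$. Hence $t\to a$ or $t\leftrightarrow a$ in $G'$.

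- If $t\to a$, use margins for $S\subseteq\{m,t\}$, and put $q_{S\cup\{a\}}=q_S\,K_\beta(x_a\mid x_m,x_t)$.
- If $t\leftrightarrow a$, put $q_{\{a\}}=K_\beta(x_a\mid x_m)$ and $q_{\{t,a\}}=q_{\{t\}}q_{\{a\}}$, and use margins for all other sets.

In both cases (S1) and (S2) hold by inspection. Thus $\mathrm{pa}(m)\subseteq\mathrm{pa}'(m)$, and symmetry gives equality. ∎

### A.6 Proof of Theorem 3: (b) implies (c)

Condition (b) is an equivalence relation. By A.4 and A.5, it persists when we apply moves to either graph. Write $\mathcal S$ for the common interaction sets, and put
$$\Delta=\{v:\mathrm{pa}(v)\ne\mathrm{pa}'(v)\}.$$
Every vertex of $\Delta$ is free in both graphs.

Call a member of $\mathcal S$ *ambiguous* if it is connected in one graph and a family set in the other. A flip at a set changes the types of its subsets only. Apply moves to both graphs so as to minimize lexicographically the numbers of ambiguous sets of sizes $d,d-1,\dots,2$. We show that none remains.

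Suppose otherwise. After exchanging the graphs if necessary, let $S$ be maximal among sets that are family sets in $G$ and connected in $G'$. Let $k$ be its head in $G$, and put
$$T=\mathrm{sib}(k),\qquad W=S\cup T.$$
The vertex $k$ has a $G'$-sibling among its $G$-parents, so $k\in\Delta$. By Lemma 10, every vertex of $S$ is a $G$-sibling of every vertex of $T$. We call $S$ and $T$ the two *parts* of $W$. Moreover,

$$N'[S]\subseteq W. \tag{7}$$

Indeed, if $u\in N'[S]\setminus S$, then $S\cup\{u\}$ is connected in $G'$. By maximality it is connected in $G$. Since $k$ has no $G$-sibling in $S$, we get $u\in T$.

Call $f\in W\cap\Delta$ *good* if it has a $G'$-sibling in $S$, it is adjacent to all other vertices of $W$, and all its $G'$-children in $W$ lie in $\Delta$. The vertex $k$ is good, because it has no $G$-child in $W$.

**Claim 1.** *If $f$ is good, then $\mathrm{fa}'(f)$ is contained in $W$ and is an ancestral module of $G'$.*

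Work in $G'$, and let $t\in S$ be a sibling of $f$. By Lemma 10 and (7), each proper ancestor of $f$ lies in $W$ and is not a sibling of $f$. It is adjacent to $f$, so it is a parent. Also by Lemma 10, each sibling of $f$ is a sibling of all of $\mathrm{fa}'(f)$.

Suppose $w\notin\mathrm{fa}'(f)$ is a sibling of a parent $v$ of $f$, but not of $f$. Freeness gives $w\in N'[t]\subseteq W$. So $w$ is a child of $f$, and $w\in\Delta$. But the mixed collider $f\to w\leftrightarrow v$ makes $w$ rigid. This contradiction proves the claim.

**Claim 2.** *Let $e\to f$ in $G'$, where $f$ has a $G'$-sibling in $S$. Suppose that $e$ and $f$ lie in different parts, or that $e=k$ and $f\in S$. Then $f$ is good, and each $G'$-child of $f$ in its own part is a $G'$-child of $e$.*

The edge $e\to f$ is not in $G$, so $f\in\Delta$. A vertex in the part opposite to $f$ is a $G$-sibling of $f$. So it is adjacent to $f$, and it lies in $\Delta$ if it is a $G'$-child of $f$.

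Let $v\notin\{e,f\}$ lie in the same part as $f$. In $G$, the set $\{e,f,v\}$ is connected or is a family set with head $k$, and $e\to v$ is not an edge. Since $e\to f$ in $G'$, membership in $\mathcal S$ leaves three possibilities there: $v\leftrightarrow f$, or $v\to f$, or both $f\to v$ and $e\to v$. In the last case $v\in\Delta$. This proves the claim.

**Step 1: $S$ is a module of $G'$.** Suppose $e\to f$ in $G'$ joins the two parts and $f$ has a $G'$-sibling in $S$. By the claims, we can flip $G'$ at $\mathrm{fa}'(f)$. This set lies in $W$ and meets both parts, so it is connected in $G$ and hence ambiguous. The flip makes it unambiguous and otherwise affects only smaller sets. This contradicts minimality, so no such edge exists.

Now let $u\in N'[S]\setminus S\subseteq T$ and $s\in S$. They are adjacent, and both have $G'$-siblings in $S$. Hence $u\leftrightarrow s$ in $G'$.

**Step 2: $S$ is ancestral in $G'$.** Suppose $v\to s$ in $G'$, with $s\in S$ and $v\notin S$. By Step 1, $v\notin T$, so $v\notin N'[S]$. For each $G'$-sibling $t\in S$ of $s$, the triple $v\to s\leftrightarrow t$ is then a mixed collider of both graphs.

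So $s$ is rigid. In particular $s\ne k$, and $s$ has the same parents in both graphs. Also $k$ is not a $G'$-sibling of $s$, because $s\to k$ in $G$. Therefore $s\to k$ in $G'$. Now $v$ is a proper $G'$-ancestor of the free vertex $k$, and Lemma 10 gives $v\in N'[S]$. This is a contradiction.

**Step 3: removing the ambiguity of $S$.** If $k$ has no $G'$-child in $S$, let $f=k$. Otherwise let $f$ be its last such child in a topological order of $G'$. By Claim 2, in both cases $f$ is good and has no $G'$-child in $S$.

If $f$ has parents in $G'$, flip at $\mathrm{fa}'(f)\subseteq S$, using Claim 1. Now $f$ is a sibling of all of $S\setminus\{f\}$, and $S$ is still an ancestral module. A flip at $S$ makes it a family set of $G'$. So $S$ has become unambiguous, and only its proper subsets can otherwise have changed type. This contradicts minimality. Hence no ambiguous set exists.

**Step 4: reversals.** The graphs now have the same bidirected edges and the same family sets. So their directed parts have the same skeleton and v-structures. If these parts differ, Chickering's theorem [18] gives an edge $j\to i$ of $G$ that is reversed in $G'$ and satisfies $\mathrm{pa}(i)=\mathrm{pa}(j)\cup\{j\}$.

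Both endpoints lie in $\Delta$, so they are free. Lemma 10 in $G$ gives $\mathrm{sib}(i)\subseteq\mathrm{sib}(j)$, and in $G'$ it gives the opposite inclusion. So a reversal applies. It preserves the bidirected edges and the family sets, and it reduces the number of differing edges. Repeating this yields $G'$. ∎

### A.7 Proofs of Theorems 4, 5 and 7

*Proof of Theorem 4.* If $P$ is faithful to both $G$ and $G'$, their models contain each other. By Theorem 3, the graphs are linked by moves and share the listed features. By A.4, a move changes only kernels of free vertices. By Lemma 1, the kernels of rigid vertices therefore agree.

With Proposition 2, this makes every move-invariant function generically identifiable. Conversely, graphs linked by moves have the same model, and any two open dense subsets of it intersect. ∎

*Proof of Theorem 5.* Take three independent draws from $\hat h_i(\cdot\mid x_{V\setminus\{i\}})$, on the real line. Let $\gamma_i$ be the probability that their median is closer to their minimum than to their maximum. Increasing affine maps leave this probability unchanged. So the variance of $\gamma_i$ over the cube vanishes on $\mathcal M_{\rm LS}(G)$. This variance is continuous and analytic in the sense of Lemma 9. Let $Z(G)\supseteq\mathcal M_{\rm LS}(G)$ be the subset of $\mathcal M(G)$ on which it vanishes for all $i$.

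We claim that $\mathcal M_{\rm LS}(G)\setminus Z(G')$ is either empty or open and dense in $\mathcal M_{\rm LS}(G)$. Use (3) with $H_i=\Psi(r_i)$ and $r_i=(x_i-f_i)/g_i$, allowing $c$ to have non-uniform margins. By truncation and smoothing, we may assume that $f_i$ and $\log g_i$ are bounded, both at the given parameter and at a parameter outside $Z(G')$, and that the latter has polynomial $c$.

Keep this $c$ fixed and interpolate $f_i$ and $\log g_i$ linearly. For complex $\lambda$ near $\lambda_0$,
$$|r_i^\lambda-r_i^{\lambda_0}|\le C|\lambda-\lambda_0|\,(1+|r_i^{\lambda_0}|).$$
Since $\Psi'(r)$ is proportional to $1/(1+r^2)$, the curve is regular. Following it by (6) proves the claim exactly as in A.2.

Let $\mathcal M^*(G)$ be $\mathcal M_{\rm LS}(G)$ with every $Z(G')$ that does not contain it removed. This set is open and dense. Two distinct graphs differ on some pair $a,b$. Name the graphs and vertices so that $G$ has $a\to b$ or $a\leftrightarrow b$, while $G'$ has $b\to a$ or no edge.

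Let $x_b=\mathbf 1\{x_a>0\}+\zeta$, where $x_a$, $\zeta$ and the remaining variables are independent standard normal. This law lies in $\mathcal M_{\rm LS}(G)$. Suppose it lies in $\mathcal M(G')$. By the proof of Lemma 8, $b\to a$ in $G'$, and the kernel of $a$ is $p(x_a\mid x_b)$. As $x_b\to\pm\infty$, this kernel tends to the positive and negative half-normal laws.

The positive half-normal density is strictly decreasing. Conditioning on the minimum and maximum shows that it has $\gamma>1/2$, and the negative one has $1-\gamma$. So $\gamma_a$ is not constant, and the law lies outside $Z(G')$. Hence $\mathcal M^*(G)$ misses $Z(G')\supseteq\mathcal M^*(G')$. ∎

*Proof of Theorem 7.* By Lemma 1 and faithfulness, $D_{G'}(p)=0$ if and only if $\mathcal M(G)\subseteq\mathcal M(G')$. By Proposition 6, the minimizers of $|\mathcal S(G')|$ among these graphs are exactly those with $\mathcal M(G')=\mathcal M(G)$.

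As in Lemma 9, $|D_{G'}(\hat p_n)-D_{G'}(p)|=O(\|\hat p_n/p-1\|_\infty)$. There are finitely many graphs. So with probability tending to one, the first step keeps exactly those with $D_{G'}(p)=0$. ∎

## References

1. M. Khan, S. Shimizu, T. Pham. Beyond additivity: causal discovery in location-scale noise models with hidden variables. arXiv:2606.08196, 2026.
2. P. Spirtes, C. Glymour, R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.
3. T. Richardson, R. Evans, J. Robins, I. Shpitser. Nested Markov properties for acyclic directed mixed graphs. *Ann. Statist.*, 2023.
4. R. Bhattacharya, R. Nabi. On testability of the front-door model via Verma constraints. *UAI*, 2022.
5. S. Shimizu, P. Hoyer, A. Hyvärinen, A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 2006.
6. J. Peters, J. Mooij, D. Janzing, B. Schölkopf. Causal discovery with continuous additive noise models. *JMLR*, 2014.
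7. Y. S. Wang, M. Drton. Causal discovery with unobserved confounding and non-Gaussian data. *JMLR*, 2023.
8. T. N. Maeda, S. Shimizu. Causal additive models with unobserved variables. *UAI*, 2021.
9. M. Ashman, C. Ma, A. Hilmkil, J. Jennings, C. Zhang. Causal reasoning in the presence of latent confounders via neural ADMG learning. *ICLR*, 2023.
10. T. Pham, T. N. Maeda, S. Shimizu. Causal additive models with unobserved causal paths and backdoor paths. *AISTATS*, 2026.
11. C. Li, X. Shen, W. Pan. Nonlinear causal discovery with confounders. *JASA*, 2024.
12. Y. Ni. Causal discovery beyond conditional independence. arXiv:2610.23543, 2026.
13. A. Hyvärinen, P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks*, 1999.
14. V. Chernozhukov, C. Hansen. An IV model of quantile treatment effects. *Econometrica*, 2005.
15. A. Torgovitsky. Identification of nonseparable models using instruments with small support. *Econometrica*, 2015.
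16. A. Nasr-Esfahany, M. Alizadeh, D. Shah. Counterfactual identifiability of bijective causal models. *ICML*, 2023.
17. J. Tian, J. Pearl. A general identification condition for causal effects. *AAAI*, 2002.
18. D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.
19. J. Zhang, P. Spirtes. A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. *UAI*, 2005.
20. C. Nowzohour, M. Maathuis, R. Evans, P. Bühlmann. Distributional equivalence and structure learning for bow-free acyclic path diagrams. *Electron. J. Statist.*, 2017.
21. I. Shpitser, R. Evans, T. Richardson. Acyclic linear SEMs obey the nested Markov property. *UAI*, 2018.
22. Z. Hu, R. Evans. Faster algorithms for Markov equivalence. *UAI*, 2020.
23. T. Richardson. Markov properties for acyclic directed mixed graphs. *Scand. J. Statist.*, 2003.
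24. Q. Zhao. On statistical and causal models associated with acyclic directed mixed graphs. arXiv:2501.03048.
25. D. Tramontano, M. Drton, J. Etesami. Parameter identification in linear non-Gaussian causal models under general confounding. arXiv:2405.20856.
26. M. Drton, R. Foygel, S. Sullivant. Global identifiability of linear structural equation models. *Ann. Statist.*, 2011.
27. I. Hobæk Haff, K. Aas, A. Frigessi. On the simplified pair-copula construction: simply useful or too simplistic? *J. Multivariate Anal.*, 2010.
28. P. Boeken, P. Forré, J. Mooij. Are Bayesian networks typically faithful? arXiv:2410.16004.
29. M.-M. Derriennic. Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés. *J. Approx. Theory*, 1981.
30. R. Evans. Margins of discrete Bayesian networks. *Ann. Statist.*, 2018.
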